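\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\pat}{pat}
\DeclareMathOperator{\sgn}{sgn}

\title{Exactly Equivariant Entity-Relationship Networks\\ with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
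Parameter tying makes a feed-forward layer equivariant to the symmetries of a relational database. Graham, Wang and Ravanbakhsh identified the tying scheme and showed that it admits no further symmetry, by an argument that needs all free parameters to take different values. We remove this requirement and characterize the weights of all exactly equivariant layers, for every schema and every database size. The criterion is checked on a database with at most $7\kappa+1$ instances of each entity, where $\kappa$ is the largest number of times that the entity occurs in one relation. Beyond this threshold, exactness depends only on the parameters and on which entities have equal size. The threshold is eight for every schema without self-relations, and in general it cannot be lowered below $2\kappa+1$. The proof rests on a dichotomy for all permutation groups that contain the relational symmetries. It therefore also reduces the exactness of a deep network to a number of tests that does not grow with the data. As applications, we obtain closed-form criteria for exchangeable tensors and for the fifteen-parameter graph layer.
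\end{abstract}

\section{Introduction}

A relational database stores facts about the \emph{instances} of several \emph{entities}, such as users and movies, with one tensor for each \emph{relation}. Renaming the instances of an entity permutes the entries of these tensors and leaves their meaning intact. Following Graham, Wang and Ravanbakhsh~\cite{gwr}, we call these permutations \emph{legal}. Their Equivariant Entity-Relationship Layer (EERL) is a feed-forward layer that commutes with the legal permutations and with no others. The second requirement matters because a layer with an additional symmetry ignores part of the structure of the data.

The main theorem of~\cite{gwr} states that a layer is an EERL if and only if its weights are tied according to the equality patterns of their indices. The proof that no other symmetry exists treats different parameters as different numbers. Some such assumption is needed, since the identity matrix is tied and commutes with every permutation. The theorem thus decides two cases, untied matrices and tied matrices with pairwise distinct parameters. It leaves open every layer in which two parameters coincide, as they do after pruning or coarse quantization. For instance, a relation among nine distinct entities has $512$ parameters, which cannot all be different in an eight-bit format.

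In this paper we decide the remaining cases. The difficulty is that an unwanted symmetry can be any permutation of the entries of the database. It may mix different tensors, and it may conceivably exist only for special numbers of instances. We show that a layer with any unwanted symmetry also has one of a very restricted form, which we call a \emph{template}. A template singles out a few instances of each entity and treats all the others uniformly, so it can be carried from one database size to another. This gives a necessary and sufficient condition on the parameters that is read off a small database (Theorem~\ref{thm:main}). The number of instances required of each entity does not depend on the number of entities, the number of relations, or the number of distinct entities in a relation. Its linear dependence on $\kappa$ is optimal up to a constant factor (Proposition~\ref{prop:lower}).

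\section{Related Literature}

Parameter sharing has long been used to impose symmetry on a network~\cite{shawe}. Ravanbakhsh, Schneider and P\'oczos~\cite{rsp} introduced \emph{unique equivariance}, meaning equivariance to a given group and to no larger one. For pairwise distinct parameters, they identified the symmetry group of a layer with the automorphism group of a colored graph. The layers for sets~\cite{zaheer}, exchangeable tensors~\cite{hartford} and graphs~\cite{maron} are special cases of the relational layer of~\cite{gwr}. Recently, Hume, Bamberger and Bronstein~\cite{hume} studied unintended symmetries under the name \emph{symmetry slippage}. They show that computing the symmetries of an architecture is at least as hard as graph isomorphism, and they compute them for sparse parameter sharing under free actions. Their group consists of the symmetries common to all parameter values, whereas ours belongs to one given parameter vector.

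In algebraic combinatorics, setting parameters equal corresponds to merging the orbitals of a permutation group. For the symmetric group acting on $k$-subsets, this was studied by Kaluzhnin and Klin~\cite{kk} and by Muzychuk~\cite{muz}, and Jones~\cite{jones} determined the automorphism groups of all merged Johnson graphs. Closest to our setting, Eberhard~\cite{eberhard} studied the schemes between a tensor power of the trivial scheme and the Hamming scheme. Eberhard and Muzychuk~\cite{em} classified the primitive fusions of the $d$-th tensor power of the Johnson scheme on $k$-subsets, when the ground set is large in terms of $k$ and $d$. These works give finer information than ours about particular transitive actions, and our application to a single exchangeable tensor overlaps with the last two. Our main theorem allows any number of orbits, repeated entities and unequal sizes, and it makes no primitivity assumption.

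For one entity, the matrices obtained from a fixed parameter vector form a weighted FI-graph. Ramos and White~\cite{rw} and Ramos, Speyer and White~\cite{rsw} proved stability results for the subgraph counts and spectra of such families. Levin and D\'iaz~\cite{ld} used representation stability to extend equivariant networks across dimensions. We are not aware of an earlier result on the stability of \emph{exact} equivariance for general schemas.

Our proofs borrow two ideas. Taking commutators with a permutation of minimal support goes back to Bochert; see~\cite{dm}. A map that commutes with all renamings fixing a finite set is a finitely supported map in the theory of nominal sets~\cite{pitts}, and Lemma~\ref{lem:transfer} is a finite version of standard facts about such maps.

\section{Representation of Relational Layers}

A \emph{schema} consists of entities $d\in[D]=\{1,\dots,D\}$ and relations $R_1,\dots,R_m$. Each relation is a finite sequence of entities. An entity may be repeated within a relation, which is then a \emph{self-relation}, and several relations may have the same sequence. We assume that every entity occurs in some relation. The \emph{multiplicity} $\kappa_d\ge1$ is the largest number of occurrences of $d$ in a single relation.

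Given positive \emph{sizes} $N=(N_1,\dots,N_D)$, the instances of $d$ form the set $A_d=\{d\}\times[N_d]$. A \emph{cell} is a relation index $i$ together with an instance of the appropriate entity at each position of $R_i$. We write $\Omega_N$ for the set of cells, so that a vectorized database is an element of $\Real^{\Omega_N}$. The set $s(x)$ of instances occurring in a cell $x$ satisfies
\begin{equation}\label{eq:mult}
|s(x)\cap A_d|\le\kappa_d .
\end{equation}

\paragraph{Parameter Tying.}
The \emph{pattern} $\pat(x,y)$ of an ordered pair of cells records their two relation indices, and which positions of their concatenation hold equal instances. A schema has a finite number $p$ of possible patterns. A \emph{parameter vector} $w$ assigns a real number to each of them. For every $N$ it defines the \emph{tied} matrix
\[
\W_N(w)_{x,y}=w(\pat(x,y)),\qquad x,y\in\Omega_N .
\]
This is the tying scheme of~\cite{gwr}. The same $w$ serves for all sizes, which is what allows a trained layer to be applied to a new database.

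\section{Symmetries of Relational Layers}

The group $\G=\Sym(A_1)\times\dots\times\Sym(A_D)$ acts on cells by renaming their instances. Two of its elements agree on a cell $x$ exactly when they agree on $s(x)$. The action is therefore faithful, and we regard $\G$ as a subgroup of $\Sym(\Omega_N)$. Its elements are \emph{legal}, and all other permutations of $\Omega_N$ are \emph{illegal}. Throughout, $\sigma$ is an injective activation applied entrywise.

\begin{definition}[EERL~\cite{gwr}]
A map on $\Real^{\Omega_N}$ is \emph{exactly equivariant} if the permutations of $\Omega_N$ with which it commutes are precisely the legal ones. An \emph{EERL} is an exactly equivariant map of the form $\mathbf v\mapsto\sigma(\W\mathbf v)$.
\end{definition}

Let $\Aut(\W)$ be the group of permutations $\pi$ with $\W_{\pi x,\pi y}=\W_{x,y}$ for all cells $x,y$. The following reformulation is known~\cite{rsp,gwr}.

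\begin{claim}\label{claim:aut}
The matrix $\W$ defines an EERL if and only if $\Aut(\W)=\G$. It is tied if and only if $\G\le\Aut(\W)$.
\end{claim}
\begin{proof}
Since $\sigma$ is entrywise and injective, a permutation commutes with the layer exactly when its matrix commutes with $\W$. For the second statement, two pairs of cells have the same pattern exactly when a legal permutation takes one to the other.
\end{proof}

\begin{example}\label{ex:running}
Our running example is a single \textsc{user}--\textsc{movie} relation with $N_1,N_2\ge8$. The weight between two different cells is $\alpha$ if they share a user, $\beta$ if they share a movie, and $\omega$ otherwise. If $\beta=\omega$, then swapping two ratings of one user and leaving the rest in place is an illegal symmetry. If $\alpha=\beta$ and $N_1=N_2$, then transposing the rating matrix is an illegal symmetry.
\end{example}

\section{Exactly Equivariant Linear Maps for Relational Data}

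The first symmetry in Example~\ref{ex:running} singles out three instances. The second singles out none, but it exchanges two entities of equal size. We now define a class of permutations that combines these two features, and we show that it detects every failure of exactness.

\subsection{Anchors and Templates}

Call an entity $d$ \emph{large} if $N_d>7\kappa_d$, and \emph{small} otherwise. The \emph{truncated sizes} are
\[
\bar N_d=\min(N_d,\;7\kappa_d+1).
\]
The same entities are large for $N$ and for $\bar N$, and $\Omega_{\bar N}\subseteq\Omega_N$. The \emph{anchors} are the first $5\kappa_d$ instances of each large entity $d$, together with all instances of the small entities. The other instances are \emph{free}. Let $\G_0\le\G$ be the subgroup that fixes every anchor.

A permutation $\theta$ of $[D]$ is \emph{admissible} for $N$ if it fixes the small entities and satisfies $N_{\theta(d)}=N_d$ and $\kappa_{\theta(d)}=\kappa_d$ for all $d$. It is then admissible for $\bar N$ as well. It acts on instances by $\theta(d,n)=(\theta(d),n)$, although it need not act on cells. For $\gamma\in\G_0$, the permutation of instances $\gamma^\theta=\theta\gamma\theta^{-1}$ again lies in $\G_0$.

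\begin{definition}[Template]
For admissible $\theta$, a \emph{$\theta$-template} is a permutation $\pi$ of $\Omega_N$ such that
\[
\pi\gamma=\gamma^\theta\pi\qquad\text{for all }\gamma\in\G_0 .
\]
A \emph{template} is a $\theta$-template for some admissible $\theta$. An $\id$-template is called \emph{local}.
\end{definition}

\begin{example}
In Example~\ref{ex:running}, the anchors are the first five users and the first five movies. Swapping the ratings that user $1$ gave to movies $1$ and $2$ is local. Transposing the matrix is a $\theta$-template, where $\theta$ exchanges the two entities.
\end{example}

\subsection{Characterization of the Weights}

We can now state our main result. It makes no assumption on the schema, the sizes or the parameters.

\begin{theorem}\label{thm:main}
A matrix $\W\in\Real^{\Omega_N\times\Omega_N}$ defines an EERL \emph{if and only if} $\W=\W_N(w)$ for a parameter vector $w$ with the following property. For every $\theta$ admissible for $N$ and every illegal $\theta$-template $\pi$ of the truncated database $\Omega_{\bar N}$, there are $x,y\in\Omega_{\bar N}$ such that
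\begin{equation}\label{eq:criterion}
w(\pat(\pi x,\pi y))\ne w(\pat(x,y)).
\end{equation}
In particular, whether $\W_N(w)$ defines an EERL depends on $N$ only through $\bar N$ and the equalities $N_d=N_e$ that hold among large entities.
\end{theorem}

Each illegal template contributes one list of equalities between parameters, and the layer is an EERL exactly when none of these lists holds in full. The lists stop changing once the entities are large, provided that the same sizes coincide. Example~\ref{ex:running} and Corollary~\ref{cor:tensor} below show that this proviso is necessary. Without self-relations we have $\kappa_d=1$, so eight instances of each entity suffice, however complicated the schema is. Appendix~\ref{app:channels} extends the theorem to biases and multiple channels.

The main step in the proof is a statement about groups that does not involve linearity.

\begin{theorem}\label{thm:group}
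Let $\G\le\HH\le\Sym(\Omega_N)$.
\begin{enumerate}
\item[(a)] If $\HH$ contains no illegal local permutation, then $\G$ is normal in $\HH$, and $\HH/\G$ is isomorphic to a group of admissible permutations of the entities.
\item[(b)] $\HH=\G$ if and only if $\HH$ contains no illegal template.
\end{enumerate}
\end{theorem}

Both the threshold $7\kappa_d+1$ and the number $5\kappa_d$ of anchors have the right order of growth.

\begin{proposition}\label{prop:lower}
Let $\kappa\ge1$, and consider one entity with $n$ instances and three relations of length $\kappa$.
\begin{enumerate}
\item[(a)] Some parameter vector defines an EERL for every $n\ge2\kappa+1$, but not for $n=2\kappa$.
\item[(b)] Some parameter vector has illegal symmetries for every $n\ge\kappa$, none of which commutes with the pointwise stabilizer in $\G$ of a set of fewer than $\kappa-1$ instances.
\end{enumerate}
\end{proposition}

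These three results are proved in Appendix~\ref{app:proofs}.

\section{Applications}\label{sec:applications}

\subsection{Testing Deep Networks and Single Layers}

Since Theorem~\ref{thm:group} concerns arbitrary groups, it applies to a whole network, with any depth and any activations.

\begin{corollary}
Let $F:\Real^{\Omega_N\times[K]}\to\Real^{\Omega_N\times[K']}$ commute with all legal permutations. Then $F$ commutes with an illegal permutation of the cells if and only if it commutes with an illegal template. The number of templates is bounded in terms of the schema alone. If $F$ is real analytic and $\mathbf v$ is drawn from a density, then almost surely $F$ is exactly equivariant if and only if $F(\pi\mathbf v)\ne\pi F(\mathbf v)$ for every illegal template $\pi$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:group}(b) to the group of permutations that commute with $F$. By Lemma~\ref{lem:transfer} in the Appendix there are at most $D!\,|\Omega_{\bar N}|!$ templates. Finally, the zeros of a nonzero real analytic map form a null set.
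\end{proof}

The number of forward passes in this test is large, but it does not grow with the database. For a single layer there is a much better bound.

\begin{corollary}
After reading and sorting the entries of $w$ and $N$, one can decide whether $\W_N(w)$ defines an EERL in time $\exp((\log p)^{O(1)})$, where $p$ is the number of parameters.
\end{corollary}
\begin{proof}
Let $k$ be the largest length of a relation. Then $\kappa_d\le k$, $D\le mk$ and $m\le p$. Also $2^k\le p$, since two cells of one relation can agree on any set of positions. Put $N'_d=N_d$ for small $d$. For large $d$, put $N'_d=7k+j$ if $N_d$ is the $j$-th smallest of the distinct sizes of large entities. By Theorem~\ref{thm:main} we may replace $N$ by $N'$, and
\[
|\Omega_{N'}|\le m(7k+mk)^k=p^{O(\log p)}.
\]
The order of the automorphism group of an edge-colored digraph on $v$ vertices can be computed in time $\exp((\log v)^{O(1)})$, by Babai's isomorphism algorithm~\cite{babai} and standard reductions~\cite{mathon}. It remains to compare $|\Aut(\W_{N'}(w))|$ with $\prod_dN'_d!$.
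\end{proof}

A polynomial-time test would also decide whether a graph has a nontrivial automorphism. Given a graph $\Gamma$ on $[m]$, take one entity and $m$ relations of length one. Give the pair of cells $(i,a),(j,b)$ weight $0$ if $a\ne b$, weight $2$ if $a=b$ and $ij$ is an edge, and weight $1$ otherwise. The symmetry group is $\Aut(\Gamma)\wr\Sym(A_1)$, which equals $\G$ exactly when $\Aut(\Gamma)$ is trivial.

\subsection{Exchangeable Tensors}

Consider a single relation in which each of the $D$ entities occurs once~\cite{hartford}. The pattern of two cells is the set $T\subseteq[D]$ of entities at which they differ.

\begin{corollary}\label{cor:tensor}
Suppose that all $N_d\ge8$. Then $\W_N(w)$ defines an EERL if and only if both of the following hold.
\begin{enumerate}
\item[(i)] For all entities $d\ne e$ there is a set $T\ni e$ with $w(T)\ne w(T\cup\{d\})$.
\item[(ii)] No size-preserving permutation $\theta\ne\id$ of $[D]$ satisfies $w(\theta T)=w(T)$ for all $T$.
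\end{enumerate}
\end{corollary}

In the running example, the layer is thus an EERL unless $\alpha=\omega$, or $\beta=\omega$, or both $\alpha=\beta$ and $N_1=N_2$.

\subsection{Graphs}

Consider one entity with $n$ instances and one relation of length two~\cite{maron}. Its cells are the \emph{loops} $aa$ and the \emph{arcs} $ab$, with tail $a$ and head $b\ne a$. For distinct instances $a,b,c,c'$ we name nine parameters as follows.
\begin{center}
\begin{tabular}{c|ccccccccc}
\toprule
$x$ & $aa$ & $aa$ & $ab$ & $ab$ & $ab$ & $ab$ & $ab$ & $bc$ & $ab$\\
$y$ & $aa$ & $bb$ & $ab$ & $ba$ & $ac$ & $cb$ & $bc$ & $ab$ & $cc'$\\
\midrule
$\W_{x,y}$ & $\ell_0$ & $\ell_1$ & $z$ & $r$ & $t$ & $h$ & $u$ & $u'$ & $o$\\
\bottomrule
\end{tabular}
\end{center}
Call $\chi(x,y)=(\W_{x,y},\W_{y,x})$ the \emph{color} of a pair of cells. The other six parameters form the colors $\chi_t=\chi(aa,ab)$, $\chi_h=\chi(aa,ba)$ and $\chi_o=\chi(aa,bc)$.

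\begin{corollary}\label{cor:graph}
For $n\ge15$, the graph layer is an EERL if and only if none of the following holds.
\begin{enumerate}
\item[(G1)] $t=h$, $u=u'$ and $\chi_t=\chi_h$.
\item[(G2)] $\chi_t=\chi_h=\chi_o$.
\item[(G3)] $h=r=u=u'=o$ and $\chi_h=\chi_o$.
\item[(G4)] $t=r=u=u'=o$ and $\chi_t=\chi_o$.
\item[(G5)] $\ell_0=z$, $\ell_1=r=u=u'=o$, $\chi_t=(t,t)$, $\chi_h=(h,h)$ and $\chi_o=(o,o)$.
\end{enumerate}
\end{corollary}

Corollaries~\ref{cor:tensor} and~\ref{cor:graph} are proved in Appendix~\ref{app:special}.

\section*{Conclusion and Future Work}

We have characterized the exactly equivariant layers for relational data without assuming that their parameters are distinct. Exactness is decided on a small database, and it then carries over to larger ones with the same coincidences among sizes. Two questions remain open. The best general threshold lies between $2\kappa+1$ and $7\kappa+1$, and we have not determined it. Also, when a layer has an illegal local symmetry, our results detect this but do not describe its whole symmetry group.

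\section*{Broader Impact}

This work is theoretical. It may help in auditing compressed relational models, by showing when pruning or quantization has introduced a symmetry that the designer did not intend. Exact equivariance does not by itself imply that a model is accurate or fair.

\appendix

\section{Bias Parameters and Multiple Channels}\label{app:channels}

Consider a layer with $K$ input channels, $K'$ output channels and a bias. A permutation commutes with it exactly when it preserves the bias and each of the $KK'$ weight matrices. To see this, cancel $\sigma$ and first take the input to be zero. Label each pair $(x,y)$ by its $KK'$ weights together with the bias vector at $x$, and replace distinct labels by distinct real numbers. The resulting scalar matrix has the same symmetries as the layer, so Theorem~\ref{thm:main} applies to it.

\section{Proofs}\label{app:proofs}

By a \emph{transposition} we always mean a legal permutation $(a\;b)$ that swaps two instances of one entity. It is \emph{large} if that entity is large. For a set $S$ of instances, $\G_{(S)}$ is its pointwise stabilizer in $\G$. We call $S$ \emph{$c$-bounded} if it contains all instances of the small entities and at most $c\kappa_d$ instances of each large entity $d$. For such $S$, the group $\G_{(S)}$ is generated by large transpositions. We write $\mov(\pi)$ for the set of cells moved by $\pi$, and $\KK$ for the normalizer of $\G$ in $\Sym(\Omega_N)$.

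\subsection{Lemma~\ref{lem:comm} and Proof}

The first lemma says that outside a few instances, taking a commutator makes any permutation move fewer cells.

\begin{lemma}\label{lem:comm}
For every permutation $\pi\ne\id$ of $\Omega_N$ there is a $3$-bounded set $S$, depending only on $\mov(\pi)$, such that $\G_{(S)}$ is generated by transpositions $\tau$ with
\[
|\mov(\pi^{-1}\tau\pi\tau)|<|\mov(\pi)| .
\]
\end{lemma}

\begin{proof}
We begin with the classical commutator estimate. Let $\tau$ be a transposition and put $\Delta=\mov(\pi)\cap\mov(\tau)$. Suppose that none of $x,\pi x,\tau x$ lies in $\Delta$. If $\pi$ moves $x$, then it also moves $\pi x$. Hence $\tau$ fixes both, and $\pi\tau x=\pi x=\tau\pi x$. If $\tau$ moves $x$, the same argument gives $\pi\tau x=\tau x=\tau\pi x$. If neither moves $x$, both sides equal $x$. In every case $\pi^{-1}\tau\pi\tau$ fixes $x$, so this commutator moves at most $3|\Delta|$ cells.

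For an instance $a$, let $q(a)$ be the fraction of the cells of $\mov(\pi)$ that contain $a$. A cell moved by $\tau=(a\;b)$ contains $a$ or $b$, so
\begin{equation}\label{eq:comm}
|\mov(\pi^{-1}\tau\pi\tau)|\le3\,(q(a)+q(b))\,|\mov(\pi)| .
\end{equation}

Fix a large entity $d$, and write $\kappa=\kappa_d$ and $n=N_d\ge6\kappa+1$. List its instances so that $q(a_1)\ge\dots\ge q(a_n)$. By~\eqref{eq:mult} we have $\sum_jq(a_j)\le\kappa$. We claim that
\[
q(a_{3\kappa+1})+q(a_n)<\tfrac13 .
\]
Otherwise $q(a_{3\kappa+1})\ge\frac16$, and $q(a_j)+q(a_{3\kappa+1+j})\ge\frac13$ for $1\le j\le3\kappa$. These inequalities involve distinct instances, so their sum gives $\sum_jq(a_j)\ge\kappa+\frac16$, a contradiction.

Let $S$ contain $a_1,\dots,a_{3\kappa}$ from each large entity, and all instances of the small entities. The transpositions $(a_j\;a_n)$ with $3\kappa<j<n$, taken over all large entities, generate $\G_{(S)}$. By the claim and~\eqref{eq:comm}, each satisfies the required inequality.
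\end{proof}

\subsection{Lemma~\ref{lem:norm} and Proof}

Next we describe the normalizer. We use the classical facts that for $n\ge7$ the group $\Alt(n)$ is nonabelian simple, and that each of its automorphisms is conjugation by an element of $\Sym(n)$~\cite{dm}.

\begin{lemma}\label{lem:norm}
There is a homomorphism $\nu\mapsto\theta_\nu$ from $\KK$ to the group of admissible permutations, trivial on $\G$, such that every $\nu\in\KK$ has the form $\gamma\pi$ with $\gamma$ legal and $\pi$ a $\theta_\nu$-template. Moreover, conjugation by $\nu$ takes large transpositions to large transpositions.
\end{lemma}

\begin{proof}
Let $d$ be large and put $n=N_d\ge8$. The group $X=\nu\Alt(A_d)\nu^{-1}$ is a nonabelian simple normal subgroup of $\G$. It projects nontrivially to some factor $\Sym(A_e)$. The image is a nonabelian simple normal subgroup of that factor, so it is $\Alt(A_e)$. Then
\[
1\ne[X,\Alt(A_e)]\le X\cap\Alt(A_e),
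\]
and simplicity gives $X=\Alt(A_e)$. In particular $N_e=n$.

Write $(n)_k=n(n-1)\cdots(n-k+1)$. The largest orbit of $\Alt(A_e)$ on cells has size $(n)_{\min(\kappa_e,n-2)}$. The largest orbit of $\Alt(A_d)$ has size $(n)_{\kappa_d}$, where $\kappa_d<n-2$. Conjugate groups have the same orbit sizes, so $\kappa_e=\kappa_d$, and $e$ is large. Setting $\theta_\nu(d)=e$ and fixing the small entities defines an admissible permutation. The map $\nu\mapsto\theta_\nu$ records how conjugation permutes the groups $\Alt(A_d)$ for large $d$. It is therefore a homomorphism, and it is trivial on $\G$.

There is a bijection $\beta_d:A_d\to A_e$ with $\nu\alpha\nu^{-1}=\beta_d\alpha\beta_d^{-1}$ for all $\alpha\in\Alt(A_d)$. We extend this identity to a transposition $\tau$ of $A_d$. Given a cell $x$, choose a transposition $\rho$ of $A_d$ that avoids both $s(x)$ and $\beta_d^{-1}(s(\nu x)\cap A_e)$. This is possible because $n\ge2\kappa_d+2$. Then $\rho$ fixes $x$ and $\beta_d\rho\beta_d^{-1}$ fixes $\nu x$, so
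\[
\nu\tau x=\nu(\tau\rho)x=(\beta_d\tau\rho\beta_d^{-1})\,\nu x=(\beta_d\tau\beta_d^{-1})\,\nu x .
\]
Thus $\nu(a\;b)\nu^{-1}=(\beta_da\;\;\beta_db)$ for all distinct $a,b\in A_d$.

Finally, put $\theta=\theta_\nu$. Choose $\gamma\in\G$ with $\gamma(\theta a)=\beta_da$ for every large $d$ and every $a\in A_d$. Then $\pi=\gamma^{-1}\nu$ conjugates each large transposition $(a\;b)$ to $(\theta a\;\;\theta b)$. Since $\G_0$ is generated by large transpositions, $\pi$ is a $\theta$-template.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:group}}

The idea is to take an element of $\HH$ outside the normalizer that moves as few cells as possible. Up to a renaming of instances, it conjugates each transposition to a local permutation. If all these conjugates are legal, then the element normalizes $\G$ after all.

\begin{proof}
Assume that $\HH$ contains no illegal local permutation. Then
\begin{equation}\label{eq:star}
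\text{an element of $\HH$ that commutes with $\G_{(T)}$, for a $5$-bounded set $T$, is legal.}
\end{equation}
Indeed, some $\gamma\in\G$ maps $T$ into the anchors. Conjugating the element by $\gamma$ gives an element of $\HH$ that commutes with $\G_{(\gamma T)}\ge\G_0$. This conjugate is local, and hence legal.

Suppose that $\HH\not\le\KK$, and choose $g\in\HH\setminus\KK$ with $|\mov(g)|$ minimal. We have $\mov(g^{-1})=\mov(g)$, so Lemma~\ref{lem:comm} gives one $3$-bounded set $S$ for both $g$ and $g^{-1}$. Let $\pi$ be either of them. For each generator $\tau$ supplied by the lemma, minimality gives $\pi^{-1}\tau\pi\tau\in\KK$, and so $\pi^{-1}\tau\pi\in\KK$. Therefore
\begin{equation}\label{eq:inK}
\pi^{-1}\G_{(S)}\pi\le\KK\qquad\text{for }\pi\in\{g,g^{-1}\}.
\end{equation}

For such $\pi$ and any transposition $\tau=(a\;b)$, choose a cell $x$ containing $a$, and put
\[
y=\tau x,\qquad T=S\cup s(\pi x)\cup s(\pi y).
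\]
The set $T$ is $5$-bounded by~\eqref{eq:mult}. Every $\nu\in\pi^{-1}\G_{(T)}\pi$ fixes both $x$ and $y$. If all these $\nu$ commute with $\tau$, then $\G_{(T)}$ commutes with $\pi\tau\pi^{-1}$, and~\eqref{eq:star} gives $\pi\tau\pi^{-1}\in\G$. We apply this observation twice.

\emph{Step 1.} Take $\pi=g^{-1}$, and let $\tau$ be large. Each $\nu$ as above lies in $\KK$ by~\eqref{eq:inK}, so $\tau'=\nu\tau\nu^{-1}$ is a transposition by Lemma~\ref{lem:norm}. It satisfies $\tau'x=\nu y=y=\tau x$. Since $a$ occurs in $x$, this forces $\tau'a=b$, and so $\tau'=\tau$. Hence $g^{-1}\tau g\in\G$ for every large transposition $\tau$. In particular,
\[
g^{-1}\G_{(S)}g\le\G .
\]

\emph{Step 2.} Take $\pi=g$, and let $\tau$ be any transposition. By Step~1, each $\nu$ as above is now legal. It fixes $x$ and $y$, so it fixes $a$ and $b$, and it commutes with $\tau$. Hence $g\tau g^{-1}\in\G$.

Transpositions generate $\G$, so $g\in\KK$, a contradiction. We conclude that $\HH\le\KK$, that is, $\G$ is normal in $\HH$.

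By Lemma~\ref{lem:norm}, each $\nu\in\HH$ equals $\gamma\pi$, where $\gamma$ is legal and $\pi\in\HH$ is a $\theta_\nu$-template. If $\theta_\nu=\id$, then $\pi$ is local and hence legal. So the kernel of $\nu\mapsto\theta_\nu$ on $\HH$ is $\G$, which proves (a).

For (b), suppose that $\HH\ne\G$. If $\HH$ contains an illegal local permutation, we are done. Otherwise, the factorization above of any $\nu\in\HH\setminus\G$ gives an illegal template in $\HH$. The converse is immediate.
\end{proof}

\subsection{Lemma~\ref{lem:transfer} and Proof}

It remains to carry templates between database sizes.

\begin{lemma}\label{lem:transfer}
Let $\theta$ be admissible for $N$. Restriction to $\Omega_{\bar N}$ is a bijection $\pi\mapsto\bar\pi$ from the $\theta$-templates of $\Omega_N$ to those of $\Omega_{\bar N}$. The template $\pi$ is legal if and only if $\bar\pi$ is legal. For every $w$, we have $\pi\in\Aut(\W_N(w))$ if and only if $\bar\pi\in\Aut(\W_{\bar N}(w))$.
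\end{lemma}

\begin{proof}
Write $f(x)$ for the set of free instances in a cell $x$. Let $\bar\G_0\le\G_0$ be the subgroup that moves only instances of the truncated database. Each large entity $d$ has $2\kappa_d+1$ free instances in that database. By~\eqref{eq:mult},
\begin{equation}\label{eq:pairs}
\text{every pair of cells of $\Omega_N$ is $(\gamma x,\gamma y)$ for some $\gamma\in\G_0$ and $x,y\in\Omega_{\bar N}$.}
\end{equation}

\emph{Free instances.} We first show that every $\theta$-template, at either size, satisfies
\begin{equation}\label{eq:free}
f(\pi x)=\theta f(x).
\end{equation}
Suppose that $c\in f(\pi x)\setminus\theta f(x)$ is an instance of $e$. This entity has at least $\kappa_e+2$ free instances, and at most $\kappa_e$ of them lie in $\theta f(x)$. Choose a free instance $c'\ne c$ of $e$ outside $\theta f(x)$. The transposition $\gamma=(\theta^{-1}c\;\;\theta^{-1}c')\in\G_0$ fixes $x$. So $\gamma^\theta=(c\;c')$ fixes $\pi x$, which is impossible because $\pi x$ contains $c$. This proves one inclusion. The other follows by applying it to the $\theta^{-1}$-template $\pi^{-1}$.

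\emph{Restriction.} By~\eqref{eq:free}, a $\theta$-template $\pi$ of $\Omega_N$ preserves $\Omega_{\bar N}$, and its restriction $\bar\pi$ is a $\theta$-template. By~\eqref{eq:pairs}, $\pi$ is determined by $\bar\pi$ through
\begin{equation}\label{eq:extend}
\pi(\gamma x)=\gamma^\theta\,\bar\pi x,\qquad\gamma\in\G_0,\ x\in\Omega_{\bar N}.
\end{equation}

\emph{Extension.} Given any $\theta$-template $\bar\pi$ of $\Omega_{\bar N}$, we take~\eqref{eq:extend} as the definition of $\pi$. To see that it is consistent, suppose that $\gamma x=\gamma'x'$ with $x,x'\in\Omega_{\bar N}$, and put $\delta=\gamma'^{-1}\gamma$. Then $\delta$ maps $f(x)$ onto $f(x')$, so it agrees on $f(x)$ with some $\bar\delta\in\bar\G_0$. Thus $\bar\delta x=x'$. By~\eqref{eq:free}, $\bar\delta^\theta$ and $\delta^\theta$ agree on $\bar\pi x$. Hence
\[
\bar\pi x'=\bar\delta^\theta\bar\pi x=\delta^\theta\bar\pi x,
\]
which gives $\gamma'^\theta\bar\pi x'=\gamma^\theta\bar\pi x$. The resulting map extends $\bar\pi$ and satisfies $\pi\gamma=\gamma^\theta\pi$ for all $\gamma\in\G_0$. Its image is $\G_0$-invariant and contains $\Omega_{\bar N}$. By~\eqref{eq:pairs} it is therefore surjective, and so a permutation.

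\emph{Legality.} Suppose that a $\theta$-template, at either size, is a legal permutation $\gamma$. Every anchor occurs in a cell with $f(x)=\emptyset$, and every free instance $c$ occurs in a cell with $f(x)=\{c\}$. So~\eqref{eq:free} shows that $\gamma$ preserves the set of anchors, and that $\gamma c=\theta c$ for all free $c$. Since $\gamma$ preserves each entity, $\theta=\id$ and $\gamma$ moves only anchors. Conversely, every legal permutation that moves only anchors is local. The anchors are the same at both sizes, so the legal templates correspond under restriction.

\emph{Weights.} Put $\W=\W_N(w)$. Its principal submatrix on $\Omega_{\bar N}$ is $\W_{\bar N}(w)$, so if $\pi$ preserves weights then so does $\bar\pi$. Conversely, if $\bar\pi$ preserves weights, then for $\gamma\in\G_0$ and $x,y\in\Omega_{\bar N}$,
\[
\W_{\pi\gamma x,\pi\gamma y}=\W_{\gamma^\theta\bar\pi x,\,\gamma^\theta\bar\pi y}=\W_{\bar\pi x,\bar\pi y}=\W_{x,y}=\W_{\gamma x,\gamma y}.
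\]
By~\eqref{eq:pairs}, this covers all pairs of cells.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
($\Longrightarrow$) Let $\W$ define an EERL. By Claim~\ref{claim:aut}, $\W=\W_N(w)$ for some $w$, and $\Aut(\W)=\G$. Suppose that for some admissible $\theta$, an illegal $\theta$-template of $\Omega_{\bar N}$ has no pair $x,y$ satisfying~\eqref{eq:criterion}. It then lies in $\Aut(\W_{\bar N}(w))$. Lemma~\ref{lem:transfer} extends it to an illegal element of $\Aut(\W)$, a contradiction.

($\Longleftarrow$) Let $\W=\W_N(w)$, where $w$ has the stated property. By Claim~\ref{claim:aut}, $\G\le\Aut(\W)$. By Lemma~\ref{lem:transfer}, $\Aut(\W)$ contains no illegal template. Theorem~\ref{thm:group}(b) gives $\Aut(\W)=\G$.

Finally, the property involves $N$ only through $\bar N$ and the set of admissible permutations. That set is determined by $\bar N$ and the equalities among the sizes of large entities.
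\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Index the three relations by $\mathbb Z_3$, so that a cell is a pair $(i,\mathbf a)$ with $\mathbf a\in[n]^\kappa$. Call a tuple \emph{full} if its entries are distinct. We attach a label to each pair $((i,\mathbf a),(j,\mathbf b))$ and give different labels different weights. In both constructions, the label records the equality pattern of the concatenated tuple $(\mathbf a,\mathbf b)$, and it records $i$ when $\mathbf a$ is not full. When both tuples are full, it also records the following.
\begin{itemize}
\item For (a): the value $j-i$ if they have the same set of entries, and the value $j+i$ if they are disjoint.
\item For (b): the value $j-\sgn(\rho)\,i$ if $\mathbf b$ is obtained from $\mathbf a$ by a permutation $\rho$ of the positions.
\end{itemize}
These labels depend only on the pattern of the two cells, so they define parameter vectors.

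A symmetry preserves the condition $\mathbf a=\mathbf b$, so it induces a permutation of tuples, and this permutation preserves equality patterns. It permutes the constant tuples by some $\gamma\in\Sym(n)$. Comparing an arbitrary tuple with the constant ones shows that it acts as $\gamma$ on all tuples. The labels of the pairs with $\mathbf a=\mathbf b$ now show that the symmetry has the form
\[
(i,\mathbf a)\longmapsto(i+\varphi(\mathbf a),\ \gamma\mathbf a),
\]
where $\varphi$ takes values in $\mathbb Z_3$ and vanishes on tuples that are not full. A map of this form is legal exactly when $\varphi=0$.

In (a), such a map is a symmetry exactly when $\varphi$ on full tuples depends only on the underlying $\kappa$-set, and $\varphi(X)+\varphi(Y)=0$ for all disjoint $\kappa$-sets $X,Y$. For $n=2\kappa$, take $\varphi(X)=1$ if $1\in X$ and $\varphi(X)=-1$ otherwise. For $n\ge2\kappa+1$, two $\kappa$-sets that differ in one element are disjoint from a common third. So $\varphi$ is constant on $\kappa$-sets, and $2\varphi=0$ gives $\varphi=0$.

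In (b), such a map is a symmetry exactly when $\varphi$ is an alternating function of the positions. Nonzero functions of this kind exist for $n\ge\kappa$. If the symmetry commutes with $\G_{(S)}$, then $\varphi$ is $\G_{(S)}$-invariant. If moreover $|S|\le\kappa-2$, every full tuple has two entries outside $S$. Swapping them gives $\varphi(\mathbf a)=-\varphi(\mathbf a)$, so $\varphi=0$.
\end{proof}

\section{Proofs for Tensors and Graphs}\label{app:special}

\subsection{Proof of Corollary~\ref{cor:tensor}}

\begin{proof}
($\Longrightarrow$) Suppose that (i) fails for $d,e$. Swap two instances of $d$ only in the cells that contain one chosen instance of $e$. If two cells agree at $e$, their pattern is unchanged. If they differ at $e$, their pattern changes at most at $d$, which does not affect the weight. This is an illegal symmetry. If (ii) fails, then permuting the axes by $\theta$ is an illegal symmetry.

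($\Longleftarrow$) Assume (i) and (ii). By Theorem~\ref{thm:group}(b), it suffices to show that every $\theta$-template $\pi\in\Aut(\W_N(w))$ is legal. By~\eqref{eq:free}, $\pi$ acts on cells without anchors by permuting their axes according to $\theta$. Every pattern occurs among such cells, so (ii) gives $\theta=\id$. Hence $\pi$ keeps the free coordinates of each cell $x$, and it keeps the set $U(x)$ of entities at which $x$ has an anchor.

Since $\pi$ commutes with $\G_0$, it acts on all cells with $U(x)=\{d\}$ by one permutation of the anchors of $d$. After multiplying $\pi$ by a legal permutation of the anchors, we may assume that it fixes every cell with $|U(x)|\le1$.

Suppose that $\pi\ne\id$, and take a moved cell $x$ with $|U(x)|$ minimal. Let $\Delta\subseteq U(x)$ be the set of entities at which $x$ and $\pi x$ differ. Choose $d\in\Delta$ and $e\in U(x)\setminus\{d\}$. For any $T\ni e$, form $y$ from $x$ by replacing the coordinates in $T$ with free instances that do not occur in $x$. Then $U(y)$ is a proper subset of $U(x)$, so $\pi y=y$. The pairs $(x,y)$ and $(\pi x,y)$ have patterns $T$ and $T\cup\Delta$, and therefore $w(T)=w(T\cup\Delta)$. Applying this also to $T\cup\{d\}$ gives $w(T)=w(T\cup\{d\})$ for all $T\ni e$, contrary to (i).
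\end{proof}

\subsection{Proof of Corollary~\ref{cor:graph}}

\begin{proof}
Each of the five conditions gives an illegal symmetry of the $n\times n$ array of cells. In order, these are: transposing the array, swapping two loops, swapping two arcs with the same tail, swapping two arcs with the same head, and swapping two rows.

Conversely, suppose that $\Aut(\W)\ne\G$. By Theorem~\ref{thm:main} this property does not depend on $n\ge15$, so we may take $n$ as large as we wish. The orbits of $\G$ are the loops and the arcs, so there are two cases.

\emph{Case 1: $\Aut(\W)$ preserves the set of loops.} Multiplying an illegal symmetry by a legal one, we obtain a symmetry $\pi\ne\id$ that fixes every loop. If $\chi_t,\chi_h,\chi_o$ were pairwise distinct, $\pi$ would fix every arc. If they are all equal, (G2) holds. Three possibilities remain.

Suppose that $\chi_t=\chi_h\ne\chi_o$. Then $\pi$ fixes or reverses each arc, and it reverses some arc $ab$. Take a third instance $c$. If $\pi$ reverses $ac$, the pairs $(ab,ac)$ and $(ba,ac)$ give $t=h$ and $u=u'$. If it fixes $ac$, the colors of the pairs $(ab,ac)$ and $(ba,ca)$ give $t=u=u'=h$. In both cases (G1) holds.

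Suppose that $\chi_t\ne\chi_h=\chi_o$. Then $\pi$ preserves each set $L_a$ of arcs with tail $a$. The colors from $ab$ to $L_b$ are $(r,r)$ once and $(u,u')$ with multiplicity $n-2$. The colors from any other arc of $L_a$ to $L_b$ are $(u',u)$ once, $(h,h)$ once, and $(o,o)$ with multiplicity $n-3$. These two multisets must agree, since otherwise $\pi$ would fix every arc. So $u=u'=o$ and $r=h$.

If $h\ne o$, then the pairs of weight $h$ between $L_a$ and $L_b$ form the bijection induced by $(a\;b)$, and $\pi$ commutes with these bijections. Composing them along $L_a\to L_b\to L_c\to L_a$ gives the map that swaps $ab$ with $ac$ and fixes the rest of $L_a$. Hence $\pi$ restricts to a central element of each $\Sym(L_a)$, and $\pi=\id$, a contradiction. So $h=o$, and (G3) holds.

The possibility $\chi_h\ne\chi_t=\chi_o$ gives (G4) in the same way.

\emph{Case 2: $\Aut(\W)$ is transitive.} Then $\ell_0=z$. Join two distinct cells when their color is not $(o,o)$. The resulting graph is vertex-transitive. An arc has $O(n)$ neighbors, so a loop does too, and hence $\chi_o=(o,o)$. Every neighbor of an arc thus shares an instance with it.

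We claim that $\ell_1=o$. Suppose not. Call a clique \emph{isolated} if it has $n$ cells and every other cell has at most two neighbors in it. The loops form an isolated clique. Any other isolated clique $Q$ contains an arc, and so at most two loops. Its arcs pairwise share an instance, so for large $n$ they all contain one instance $a$. At least three have tail $a$ or at least three have head $a$. The two situations are symmetric, so assume the former. Then $t\ne o$, and isolation gives $L_a\subseteq Q$. If $(u,u')\ne(o,o)$, isolation would also put all arcs with head $a$ in $Q$, which is too many. Thus $u=u'=o$, and the remaining cell of $Q$ can only be $aa$. So every isolated clique other than the diagonal is a row or a column of the array. Either all rows are isolated cliques or none is, and likewise for columns. A loop therefore lies in one more isolated clique than an arc, contrary to transitivity. This proves the claim.

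Let $\alpha_t,\alpha_h,\beta_t,\beta_h,\beta_u\in\{0,1\}$ indicate which of the colors $\chi_t,\chi_h,(t,t),(h,h),(u,u')$ differ from $(o,o)$. Comparing the degrees of a loop and an arc to leading order in $n$ gives
\[
\alpha_t+\alpha_h=\beta_t+\beta_h+2\beta_u .
\]
If $\beta_u=1$, then $\alpha_t=\alpha_h=1$ and $\beta_t=\beta_h=0$. A loop then lies in at least $(n-1)(n-2)$ triangles and an arc in $O(n)$, which is impossible. So $\beta_u=0$. A loop now lies in $(\alpha_t\beta_t+\alpha_h\beta_h)n^2/2+O(n)$ triangles, and an arc in $(\beta_t+\beta_h)n^2/2+O(n)$. Together with the degree equation, this forces $\alpha_t=\beta_t$ and $\alpha_h=\beta_h$. Comparing the degrees exactly then gives $r=o$.

The maximal cliques with more than one cell are now the rows, if $\beta_t=1$, and the columns, if $\beta_h=1$. If $\beta_t=0$, then $\chi_t=(o,o)=(t,t)$. Suppose that $\beta_t=1$ and $\chi_t\ne(t,t)$. Then each loop lies in a maximal clique whose weights between distinct cells are not all equal, but become equal when that loop is deleted. No arc has this property, contrary to transitivity. So $\chi_t=(t,t)$, and likewise $\chi_h=(h,h)$. This establishes (G5).
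\end{proof}

\end{document}
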